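# Isotropic interpolation in dimension at least two: kernels from linearity, continuity and consistency, application to thin-plate splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** A strictly conditionally positive definite kernel defines an interpolation operator on every unisolvent set of nodes. We ask which interpolation methods arise in this way. Let $d\ge2$ and let $\mathcal P\neq\{0\}$ be a finite-dimensional space of real continuous functions on $\mathbb R^d$. Consider a method that is defined on all finite $\mathcal P$-unisolvent sets, reproduces $\mathcal P$, is linear in the data and continuous in the nodes, and commutes with all isometries. Suppose it is also consistent: adding a node at which the interpolant is already correct changes nothing. We prove that the method is minimal semi-norm interpolation in a reproducing kernel semi-Hilbert space. Its kernel is a radial function plus a polynomial kernel, and the second term cannot always be omitted. For $\mathcal P=\{0\}$ there is one further family, of multiquadric type. The methods that also commute with dilations are exactly Duchon's splines. No kernel, norm or positivity is assumed.

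**Key-words:** conditionally positive definite kernel, R.K.S.H.S, interpolation, Mairhuber–Curtis theorem, thin-plate spline

## 1 Introduction

Thin-plate splines [5], radial basis functions ([12], [17]) and intrinsic kriging [11] interpolate scattered data by the same recipe. One chooses a finite-dimensional space $\mathcal P$ and a $\mathcal P$-conditionally positive definite kernel $K$. The interpolant on a set $X$ is then sought in the form

$$p+\sum_{x\in X}\lambda_xK(x,\cdot),\qquad p\in\mathcal P,\qquad \sum_{x\in X}\lambda_xq(x)=0\quad\forall q\in\mathcal P.\tag{1.1}$$

Auffray and Barbillon [1] gave this recipe a general foundation. They attach to $(K,\mathcal P)$ a reproducing kernel semi-Hilbert space (R.K.S.H.S) $\mathcal H_{K,\mathcal P}$, in which (1.1) is the interpolant $S_{K,\mathcal P,X}f$ of least semi-norm.

That theory goes from the kernel to the interpolation operators. We are interested in the opposite direction. The usual argument in favour of (1.1) is the following theorem ([10], [4]).

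**Theorem 1.1 (Mairhuber, Curtis)** *Let $d\ge2$ and $N\ge2$. No $N$-dimensional space of real continuous functions on $\mathbb R^d$ interpolates arbitrary data on every set of $N$ points.*

So the space of interpolants has to move with the nodes. The theorem does not say that each node should contribute a function of its own, or that these functions should form a symmetric kernel. Nor does it explain the positivity of $K$, or why $\mathcal P$ appears twice in (1.1).

Our main result is that, for isotropic methods, these features are forced. Let $d\ge2$. Consider a linear interpolation method defined on all finite $\mathcal P$-unisolvent sets. Assume that it reproduces $\mathcal P$, depends continuously on the nodes and commutes with isometries. Assume also that its space of interpolants grows when nodes are added. Then:

- If $\mathcal P\ne\{0\}$, the method is $S_{K,\mathcal P,X}$ for a $\mathcal P$-conditionally positive definite kernel from an explicit list (Theorem 5.1).
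- If $\mathcal P=\{0\}$, the method uses a positive definite kernel, or a conditionally positive definite kernel with an added constant, or a kernel of multiquadric type (Theorem 5.1).
- If the method also commutes with dilations, its kernel is $\pm|x-y|^\alpha$, with a factor $\log|x-y|$ when $\alpha$ is an even integer (Theorem 6.1).

The earlier characterizations known to us begin with a variational or probabilistic structure. Duchon [5] and Kybic, Blu and Unser [9] start from an invariant quadratic energy. Matheron [11] and Wieler [18] start from an invariant random function, and Unser's recent general theory [16] from a regularization operator. Converse representer theorems such as [13] start from a normed space. The closest work in spirit is that of Caselles, Morel and Sbert [3], who use a consistency axiom like ours. Their data lie on curves, they assume a comparison principle, and they obtain second-order partial differential equations. To our knowledge, the existence of the kernel has not been deduced before from properties of the interpolation operators alone.

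Section 2 fixes the notation and the axioms. Section 3 uses connectedness, as Mairhuber did, to show that different nodes almost always enlarge the space of interpolants differently. Section 4, the main step, constructs the kernel and identifies the side conditions. Section 5 completes the classification, and Section 6 gives two applications.

## 2 Definitions and notation

Throughout, $E=\mathbb R^d$ with $d\ge2$, functions are real, and $\mathcal P\subset C(E)$ has finite dimension $n\ge0$.

### 2.1 Measures and designs

We mostly keep the notation of [1].

- $\mathcal M$ is the convolution algebra of finitely supported measures $\lambda=\sum\lambda_x\delta_x$. Those carried by $X$ form $\mathcal M(X)$, those annihilating $\mathcal P$ form $\mathcal M_{\mathcal P}$, and $\mathcal M_{\mathcal P}(X)$ is the intersection.
- An affine bijection $g$ acts by $g\delta_x=\delta_{gx}$ and $gf=f\circ g^{-1}$. Translation by $h$ is $\tau_h$. We put $\check\lambda=\sum\lambda_x\delta_{-x}$ and $\hat\lambda(\omega)=\sum\lambda_xe^{ix\cdot\omega}$.
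- A *design* is a finite $\mathcal P$-unisolvent set, that is, a finite set on which no nonzero element of $\mathcal P$ vanishes identically. If $n=0$, the empty set is a design.
- If $\Xi$ is a design with $n$ points, $\pi^\Xi$ is the projector onto $\mathcal P$ that interpolates on $\Xi$, and $\delta^\Xi_x$ is the only element of $\mathcal M_{\mathcal P}$ in $\delta_x+\mathcal M(\Xi)$. Every $\lambda\in\mathcal M_{\mathcal P}$ equals $\sum\lambda_x\delta_x^\Xi$.
- For any kernel $K$, symmetric or not, $F_K\lambda=\sum\lambda_xK(x,\cdot)$, $\mathcal F_{K,\mathcal P}(X)=F_K(\mathcal M_{\mathcal P}(X))$ and $\langle\lambda,\mu\rangle_K=\mu(F_K\lambda)$.
- $Zx$ and $Zxy$ stand for the disjoint unions $Z\cup\{x\}$ and $Z\cup\{x,y\}$.

In topological statements, finite sets are regarded as tuples of distinct points. Since $d\ge2$, a connected open set $U\subset E$ stays connected when finitely many points are removed. Hence the $N$-tuples of distinct points of $U$ form a connected set.

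We use Fréchet's theorem: a continuous function whose $k$-th differences $\Delta_h^k$ vanish for all $h$ is a polynomial of degree less than $k$.

**Lemma 2.1** *A finite-dimensional isometry-invariant space $\mathcal Q\subset C(E)$ consists of polynomials. If $\dim\mathcal Q=1$, it is the space $\mathbb R1$ of constants. If $\dim\mathcal Q\ge2$, it contains all affine functions.*

**Proof**
Translations act on $\mathcal Q$ by exponentials of commuting matrices. So $\mathcal Q$ is stable under differentiation and consists of exponential polynomials. Their frequencies form a finite rotation-invariant subset of $\mathbb C^d$, which can only contain $0$. Differentiating and rotating gives the other assertions. □

### 2.2 Interpolation schemes

**Definition 2.1** A *$\mathcal P$-scheme* assigns to every design $X$ a linear operator $S_Xf=\sum_{x\in X}f(x)u^X_x$ on $\mathbb R^E$, with the following properties.

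- **(S1) Interpolation.** $S_Xf=f$ on $X$, and $S_Xp=p$ for $p\in\mathcal P$.
- **(S2) Consistency.** $S_YS_X=S_X$ whenever $X\subset Y$.
- **(S3) Continuity.** For each number of nodes, $u^X_x(y)$ is jointly continuous in the nodes and in $y\in E$.

The scheme is *invariant* under $g$ if $g\mathcal P=\mathcal P$ and $S_{gX}(gf)=gS_Xf$ for all $X$ and $f$. It is *isotropic* if it is invariant under all isometries, including translations and reflections.

Nothing is required when nodes coalesce or approach a set that is not unisolvent.

Let $V_X$ be the range of $S_X$. Restriction to $X$ is a bijection $V_X\to\mathbb R^X$. We have $\mathcal P\subset V_X\subset V_Y$ for $X\subset Y$, and $V_X=\mathcal P$ if $|X|=n$. By (S3), if designs $X_k$ converge to a design $X$, then

$$V_X=\{\text{locally uniform limits of sequences }f_k\in V_{X_k}\}.\tag{2.1}$$

For a symmetric kernel $K$ and a basis $(p_i)$ of $\mathcal P$, put

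$$Q_X=\begin{pmatrix}K_X&P_X\\P_X^T&0\end{pmatrix},\qquad K_X=(K(x,y))_{x,y\in X},\quad P_X=(p_i(x))_{x\in X,\ i\le n}.$$

If $K$ is continuous and $Q_X$ is invertible for every design, (1.1) defines a $\mathcal P$-scheme $S_{K,\mathcal P}$, with $V_X=\mathcal P+\mathcal F_{K,\mathcal P}(X)$. This scheme depends only on the restriction of $\langle\cdot,\cdot\rangle_K$ to $\mathcal M_{\mathcal P}$, up to a nonzero factor. It is therefore invariant under any $g$ that preserves $\mathcal P$ and multiplies this form by a constant.

We call $K$ *strictly $\mathcal P$-conditionally positive* if $\langle\lambda,\lambda\rangle_K>0$ for all nonzero $\lambda\in\mathcal M_{\mathcal P}$. Then $Q_X$ is invertible for every design. Moreover $K$ is $\mathcal P$-conditionally positive definite in the sense of [1], and $S_{K,\mathcal P}$ is minimal semi-norm interpolation in $\mathcal H_{K,\mathcal P}$ [1, §4.1 and Proposition 5.2].

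### 2.3 Admissible kernels

Let $\mathcal P$ be isometry-invariant. Let $m\ge0$ be the largest integer such that $\mathcal P$ contains all polynomials of degree less than $m$.

**Definition 2.2** A kernel is *$\mathcal P$-admissible* if it has the form

$$K(x,y)=\phi(x-y)+\sum_{i=1}^re_i(x)e_i(y),\qquad r\ge0,$$

with $\phi$ and the $e_i$ as follows.

- For some nonzero positive $O(d)$-invariant measure $\nu$ on $\mathbb R^d\setminus\{0\}$ with $\int\min(1,|\omega|^{2m})\,d\nu<\infty$,
$$\phi(h)=\int\Big[\cos(h\cdot\omega)-\mathbf 1_{|\omega|\le1}\sum_{0\le j<m}\frac{(-1)^j(h\cdot\omega)^{2j}}{(2j)!}\Big]d\nu(\omega).$$
- The $e_i$ are polynomials whose first partial derivatives lie in $\mathcal P$, and $\sum_i\lambda(e_i)^2$ is $O(d)$-invariant on $\mathcal M_{\mathcal P}$.

For such a kernel and $\lambda\in\mathcal M_{\mathcal P}$,

$$\langle\lambda,\lambda\rangle_K=\int|\hat\lambda|^2d\nu+\sum_i\lambda(e_i)^2.\tag{2.2}$$

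Since $\tau_he_i-e_i\in\mathcal P$, this form is isometry-invariant. It is positive definite by the following known fact (see [15]). Hence $S_{K,\mathcal P}$ is an isotropic scheme.

**Lemma 2.2** *If $\lambda\ne0$, then $\hat\lambda$ does not vanish identically on a sphere $|\omega|=\rho>0$.*

**Proof**
Suppose it does. Project the support of $\lambda$ orthogonally and injectively onto a plane, obtaining points $z_j$. The entire function $\theta\mapsto\sum_j\lambda_j\exp(i\rho\,z_j\cdot(\cos\theta,\sin\theta))$ is zero. Choose a real $\theta_0$ for which the numbers $z_j\cdot(-\sin\theta_0,\cos\theta_0)$ are distinct. At $\theta_0+it$, one term dominates all others as $t\to\infty$, a contradiction. □

## 3 Dependence on one node

In this section and the next, $S$ is an isotropic $\mathcal P$-scheme. We fix a group $G$ of affine bijections that contains the isometries and leaves $S$ invariant.

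### 3.1 Flat designs

**Definition 3.1** A design $Z$ is *flat* if $V_{Zx}$ does not depend on $x\in E\setminus Z$.

For polynomial interpolation on the line, every design is flat. In our setting flat designs are rare.

**Lemma 3.1** *Let $Z$ be finite, let $U\subset E\setminus Z$ be nonempty and connected, and let $A\subset\overline U\setminus(U\cup Z)$. Suppose that the sets $Zay$, for $a\in A$ and $y\in(U\cup A)\setminus\{a\}$, are designs with one and the same space $V_{Zay}$. Then $|A|\le2$.*

**Proof**
Assume $A\neq\emptyset$. The functions of the common space that vanish on $Z$ have a basis $\varphi_1,\varphi_2$. Since interpolation on $Zay$ is possible, the values of $(\varphi_1,\varphi_2)$ at $a$ and at $y$ are linearly independent.

Thus $w=[\varphi_1:\varphi_2]$ maps $U\cup A$ continuously to the real projective line, which is a circle. It sends $A$ injectively into $\overline{w(U)}\setminus w(U)$. As $w(U)$ is connected, this set has at most two points. □

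**Proposition 3.1**
1. *If $Z$ is a design and $x\mapsto V_{Zx}$ is constant on a nonempty open set, then $Z$ is flat.*
2. *For any finite set $Z$, at most two points $a$ make $Za$ a flat design.*

**Proof**
1. Let $W$ be the constant value and $E_W=\{x\notin Z:V_{Zx}=W\}$. By (2.1), $E_W$ is closed in $E\setminus Z$. Let $U$ be a component of its interior, and put $A=\overline U\setminus(U\cup Z)\subset E_W$.

   A point $a\in A$ is not interior to $E_W$, so it is a limit of points $x_k\notin E_W\cup Z$. For $y\in E_W$, the spaces $V_{Zx_k}$ and $W$ are distinct hyperplanes of $V_{Zx_ky}$. Hence $V_{Zx_ky}=V_{Zx_k}+W$ does not depend on $y$.

   By (2.1), $V_{Zay}$ does not depend on $y\in E_W\setminus\{a\}$. Taking $y\in A$ shows that it does not depend on $a$ either. Lemma 3.1 gives $|A|\le2$. Now $U$ is open and closed in the connected set $E\setminus(Z\cup A)$, so $E_W=E\setminus Z$.

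2. If $A$ were a set of three such points, Lemma 3.1 would apply with $U=E\setminus(Z\cup A)$. □

**Remark 1** Suppose that $n=0$ and the empty design is flat. Then the line $V_{\{x\}}$ is independent of $x$ and isometry-invariant, so it equals $\mathbb R1$. On nonempty sets, $S$ is then an isotropic $\mathbb R1$-scheme. In this case we replace $\mathcal P$ by $\mathbb R1$. From now on, therefore, the empty set is not a flat design.

### 3.2 Generic sets

Call a finite set $Y$ *regular* if

- all its subsets with $n$ points are designs, and
- $V_{Zx}\ne V_{Zy}$ whenever $Zxy\subset Y$ and $|Z|\ge n$.

The regular $N$-tuples form a dense open subset of $E^N$. Indeed, the first condition excludes a proper algebraic set. In its complement, each equality $V_{Zx}=V_{Zy}$ defines a closed set by (2.1). If this set had an interior point, Proposition 3.1(1) would give a nonempty open set of flat designs. That contradicts Proposition 3.1(2), or Remark 1 if $Z=\emptyset$.

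**Definition 3.2** A set $Y$ is *generic* if, for every $k\ge0$, the tuple $(Y,Z)$ is regular for a dense set of $Z\in E^k$.

The empty set is generic. Generic sets are regular, and their subsets and their images under $G$ are generic.

By the Kuratowski–Ulam theorem [8], a dense open subset of $E^k\times E^l$ has dense sections over a comeagre subset of $E^k$. Hence, if $Y$ is generic, so is $(Y,Z)$ for a comeagre set of $Z\in E^k$. This has three consequences.

- Generic $N$-tuples are dense in $E^N$.
- Every singleton is generic, by translation.
- Given countably many generic sets $Y_i$, there is a set $\Xi$ of $n$ points, disjoint from them, such that every $Y_i\cup\Xi$ is generic. We call $\Xi$ *auxiliary* for the $Y_i$.

## 4 Kernel induced by a scheme

### 4.1 Coefficient at a node

In (1.1), the number $\lambda_x$ is unchanged when the function is regarded as an interpolant on a larger design. It vanishes when the node $x$ is not needed. We take these two properties as a definition.

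Let $\mathcal Y_x$ be the family of generic sets that contain $x$ and have more than $n$ points. For $Y\in\mathcal Y_x$, the linear form

$$r_x^Y(f)=f(x)-(S_{Y\setminus\{x\}}f)(x),\qquad f\in V_Y,$$

has kernel $V_{Y\setminus\{x\}}$. If $Y\subset Y'$ in $\mathcal Y_x$, then

$$r_x^{Y'}|_{V_Y}=c\,r^Y_x,\qquad c=r_x^{Y'}(u_x^Y)\ne0.\tag{4.1}$$

To see that $c\neq0$, it suffices to treat $Y'=Yy$. There $c=0$ would give $V_Y=V_{Y'\setminus\{x\}}$, contradicting regularity.

**Definition 4.1** A *coefficient at $x$* is a family of linear forms $q_x^Y\in\mathbb R\,r_x^Y$, $Y\in\mathcal Y_x$, compatible with restriction.

**Lemma 4.1** *The coefficients at $x$ form a one-dimensional space. Every member of a nonzero coefficient is nonzero.*

**Proof**
By (4.1), the restrictions are isomorphisms between the lines $\mathbb Rr^Y_x$. Take finitely many $Y_i\in\mathcal Y_x$ and an auxiliary set $\Xi$. Identify the line of $Y_i$ with that of $\Xi x$ through

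$$Y_i\subset Y_i\cup\Xi\supset\Xi x.$$

These identifications commute with the restrictions among the $Y_i$, because $Y_i\subset Y_j$ implies $Y_i\cup\Xi\subset Y_j\cup\Xi$. So any two members of $\mathcal Y_x$ are joined by a chain of inclusions, and transport around a closed chain is the identity. □

Fix a nonzero coefficient $q_0$ at the origin, and define $q_x$ from it by translation. For $g\in G$, the family $f\mapsto q_{gx}(gf)$ is a nonzero coefficient at $x$. Hence

$$q_{gx}(gf)=\chi(g)\,q_x(f).\tag{4.2}$$

The factor equals $1$ for translations. It is independent of $x$ because $g$ normalizes the translations. Thus $\chi:G\to\mathbb R\setminus\{0\}$ is a homomorphism.

**Lemma 4.2** *The ratio $q_x^Y/r_x^Y$ is a continuous function on the set of pairs $(x,Y)$ with $Y\in\mathcal Y_x$.*

**Proof**
Let $(x_k,Y_k)\to(x_\infty,Y_\infty)$ within this set. Fix $Y^0\in\mathcal Y_0$. The ratio for $(x_k,x_k+Y^0)$ does not depend on $k$. Choose $\Xi$ auxiliary for all $Y_k$ and $x_k+Y^0$, $k\le\infty$. Transport along

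$$x_k+Y^0\subset(x_k+Y^0)\cup\Xi\supset\Xi x_k\subset Y_k\cup\Xi\supset Y_k .$$

By (S3), the four factors (4.1) converge to their nonzero values at $k=\infty$. □

For generic $Y$ with $|Y|>n$, define

$$q^Y:V_Y\to\mathcal M(Y),\qquad q^Y(f)=\sum_{x\in Y}q^Y_x(f)\,\delta_x.$$

Put $q^Y=0$ if $|Y|=n$. These maps are compatible with inclusions. Removing nodes one at a time gives, for $Z\subset Y$ with $|Z|\ge n$,

$$q^Y(f)\in\mathcal M(Z)\iff f\in V_Z,\qquad\text{and}\qquad\ker q^Y=\mathcal P.\tag{4.3}$$

### 4.2 Construction of the kernel

We first obtain (1.1) with side conditions given by a possibly different space $\mathcal P'$.

**Proposition 4.1** *There are an $n$-dimensional $G$-invariant space $\mathcal P'$ of polynomials and a continuous kernel $K$ such that the map*

$$T:\mathcal M_{\mathcal P'}\to C(E)/\mathcal P,\qquad T\lambda=F_K\lambda+\mathcal P,$$

*has the following properties.*

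1. *Every generic $Y$ with $|Y|\ge n$ is $\mathcal P'$-unisolvent, and $T$ maps $\mathcal M_{\mathcal P'}(Y)$ bijectively onto $V_Y/\mathcal P$.*
2. *$gT\lambda=\chi(g)\,T(g\lambda)$ for $g\in G$.*
3. *$T(\mathcal M_{\mathcal P'}(X))\subset V_X/\mathcal P$ for every $\mathcal P'$-unisolvent design $X$.*

**Proof**
*Definition of $T$.* Let $I\subset\mathcal M$ be the span of all the spaces $q^Y(V_Y)$. When $\Xi x$ is generic and $|\Xi|=n$, let $f_x^\Xi$ be the multiple of $u_x^{\Xi x}$ with $q_x(f_x^\Xi)=1$. Put

$$\gamma_x^\Xi=q^{\Xi x}(f_x^\Xi)\in I\cap(\delta_x+\mathcal M(\Xi)).$$

Let $\lambda=\sum_iq^{Y_i}(f_i)$, and let $\Xi$ be auxiliary for the $Y_i$. We claim that

$$\sum_if_i\in\sum_x\lambda_xf_x^\Xi+\mathcal P,\qquad\lambda=\sum_x\lambda_x\gamma_x^\Xi.\tag{4.4}$$

By linearity it suffices to treat a single term $\lambda=q^Y(f)$. The image of $f-\sum\lambda_xf_x^\Xi$ under $q^{Y\cup\Xi}$ is carried by $\Xi$. By (4.3), this function lies in $\mathcal P$ and its image is zero. This proves (4.4).

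In particular, $\lambda=0$ implies $\sum f_i\in\mathcal P$. So $T\lambda=\sum f_i+\mathcal P$ is a well-defined linear map on $I$. By (4.2), $I$ is $G$-invariant and property 2 holds.

*Definition of $\mathcal P'$.* Suppose that $\lambda\in I$ is carried by a generic set $Y$ with $|Y|\ge n$. In (4.4), take $\Xi$ auxiliary for $Y$ as well. Then $\lambda=q^{Y\cup\Xi}(\sum\lambda_xf^\Xi_x)$, and (4.3) gives

$$I\cap\mathcal M(Y)=q^Y(V_Y).$$

This space has codimension $n$ in $\mathcal M(Y)$, so $\dim\mathcal M/I\ge n$. Conversely, any finitely many $\delta_x$ are congruent modulo $I$ to measures on one auxiliary set. Hence $\dim\mathcal M/I=n$.

Therefore $I=\mathcal M_{\mathcal P'}$ for an $n$-dimensional $G$-invariant space $\mathcal P'\subset\mathbb R^E$, and property 1 follows.

*Definition and continuity of $K$.* Fix a generic set $\Xi$ of $n$ points. For every $x\in E$, let $\gamma_x$ be the only element of $I\cap(\delta_x+\mathcal M(\Xi))$. Let $K(x,\cdot)$ be the representative of $T\gamma_x$ that vanishes on $\Xi$. Every $\lambda\in I$ equals $\sum\lambda_x\gamma_x$, so $T\lambda=F_K\lambda+\mathcal P$.

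On the comeagre set $\Omega=\{x:\Xi x\text{ is generic}\}$ we have $\gamma_x=\gamma^\Xi_x$ and $K(x,\cdot)=f_x^\Xi$. By Lemma 4.2 and (S3), both $K(x,\cdot)\in C(E)$ and the masses of $\gamma_x$ on $\Xi$ depend continuously on $x\in\Omega$. Since $\gamma_x(p')=0$, every $p'\in\mathcal P'$ has a continuous restriction to $\Omega$.

Now let $x_k\to x_\infty$ in $E$. By Baire's theorem there is an $h$ with $x_k-h\in\Omega$ for all $k\le\infty$. Since $\mathcal P'$ is translation-invariant, $p'(x_k)\to p'(x_\infty)$. So $\mathcal P'\subset C(E)$, and Lemma 2.1 applies to it.

Write $\gamma_{x_k-h}=\delta_{x_k-h}+\sum_{\xi\in\Xi}a_{k\xi}\delta_\xi$. Property 2 for $\tau_h$ gives

$$K(x_k,\cdot)=(\mathrm{Id}-\pi^\Xi)\Big[\tau_hK(x_k-h,\cdot)-\sum_{\xi}a_{k\xi}K(\xi+h,\cdot)\Big].$$

The right side converges locally uniformly to its value at $k=\infty$. Thus $K$ is continuous.

*Property 3.* Approximate $X$ by generic sets $X_k$. Since $X$ is $\mathcal P'$-unisolvent, the vector of masses of any element of $\mathcal M_{\mathcal P'}(X)$ is a limit of such vectors from $\mathcal M_{\mathcal P'}(X_k)$. Apply property 1 and (2.1). □

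### 4.3 Side conditions and reflections

Let $J=\ker T$. We do not yet know that $J=\{0\}$. The following weaker statement is enough for now.

**Lemma 4.3** *For every nonconstant $C^1$ arc $\Gamma\subset E$, the image of $\mathcal M(\Gamma)$ in $\mathcal M/J$ has infinite dimension.*

**Proof**
The space $J$ is isometry-invariant. In particular, it is an ideal of $\mathcal M$. Suppose that the image has finite dimension. The same then holds for rotated copies $\Gamma_1,\dots,\Gamma_d$ of $\Gamma$ and, by convolution, for $\Gamma_1+\dots+\Gamma_d$.

If the copies have independent tangent vectors, this sum contains a ball. But a ball contains arbitrarily large generic sets $Y$, and $J\cap\mathcal M(Y)=\{0\}$ by Proposition 4.1(1). □

**Proposition 4.2** $\mathcal P'=\mathcal P$.

**Proof**
By Lemma 2.1 we may assume $n\ge2$, and then both spaces contain the affine functions. For $Z=(z_1,\dots,z_{n-1})$, let $p_Z(x)$ be the determinant of a basis of $\mathcal P$ evaluated at $x,z_1,\dots,z_{n-1}$. Thus $p_Z\in\mathcal P$. Define $p'_Z\in\mathcal P'$ likewise.

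We first show that, outside a proper algebraic set of $Z$, both polynomials are irreducible over $\mathbb C$ and $\nabla p'_Z(z_1)\ne0$.

Bertini's theorem [7, Théorème 6.3] implies that, in a finite-dimensional space of complex polynomials in $d\ge2$ variables containing the affine functions, a Zariski-generic element is irreducible. Choose an irreducible $f\in\mathcal P\otimes\mathbb C$ of maximal degree. By the Nullstellensatz, only scalar multiples of $f$ in this space vanish on its complex zero set. Hence $p_Z$ is a nonzero multiple of $f$ for some tuple $Z$ of complex zeros. Being irreducible of maximal degree is a Zariski-open condition. This proves the claim for $p_Z$, and the same argument applies to $p_Z'$.

Next, the forms $f\mapsto\partial_1f(z_1)$ and $f\mapsto f(z_1)$ are independent on $\mathcal P'$. They can be completed to a basis of its dual by point evaluations. So $\partial_1p'_Z(z_1)$ is a nonzero polynomial in $Z$.

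Take a generic $Z$ with these properties. Near $z_1$, the real zeros of $p'_Z$ form a smooth hypersurface $\Sigma$. Suppose that $p_Z$ does not vanish identically on $\Sigma$. By Proposition 3.1(2), there is a smooth arc $\Gamma\subset\Sigma$ such that, for all $a\in\Gamma$, the set $Za$ is a design and is not flat.

For $a\in\Gamma$ we have $p'_Z(a)=0$, so there is a measure

$$\lambda^a\in\mathcal M_{\mathcal P'}\cap(\delta_a+\mathcal M(Z)).$$

Whenever $p_Z'(x)\ne0$, Proposition 4.1(3) puts $T\lambda^a$ in the line $V_{Zax}/\mathcal P$. By Proposition 3.1(1), this line varies with $x$. Therefore $T\lambda^a=0$. It follows that $\mathcal M(\Gamma)\subset J+\mathcal M(Z)$, contradicting Lemma 4.3.

So $p_Z$ vanishes on $\Sigma$. The common zeros of coprime polynomials have dimension at most $d-2$. Hence the irreducible polynomials $p_Z$ and $p'_Z$ are proportional. Thus $p_Z\in\mathcal P'$ for a dense set of $Z$, and then for all $Z$. The $p_Z$ span $\mathcal P$ by Cramer's rule, and the two spaces have equal dimension. □

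**Proposition 4.3** *$\chi(g)=1$ for every isometry $g$.*

**Proof**
It suffices to treat the reflection $\sigma$ in a hyperplane $H$. We have $\chi(\sigma)=\pm1$; suppose it is $-1$. Take a design $Z$ with $\sigma Z=Z$. For $a\in H\setminus Z$, symmetrization gives a $\sigma$-invariant measure $\lambda^a\in\mathcal M_{\mathcal P}\cap(\delta_a+\mathcal M(Z))$.

The function $f=(\mathrm{Id}-S_Z)F_K\lambda^a$ lies in $V_{Za}$ and vanishes on $Z$. By Proposition 4.1(2), $\sigma f=-f$, so $f$ vanishes at $a$ too. Hence $f=0$, that is, $T\lambda^a\in V_Z/\mathcal P$. The image of $\mathcal M(H)$ in $\mathcal M/J$ therefore has finite dimension, contradicting Lemma 4.3. □

We have obtained a bilinear form on $\mathcal M_{\mathcal P}$ such that

$$\langle g\lambda,g\mu\rangle_K=\chi(g)^{-1}\langle\lambda,\mu\rangle_K\quad(g\in G),\qquad K(x,y)=\langle\delta_x^\Xi,\delta_y^\Xi\rangle_K.\tag{4.5}$$

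Here $\Xi$ is the set used to define $K$. In the notation of [1], $K=K^\Xi$.

## 5 Classification of isotropic schemes

**Theorem 5.1** *Let $d\ge2$, and let $\mathcal P\subset C(\mathbb R^d)$ be finite-dimensional and isometry-invariant.*

1. *If $\mathcal P\ne\{0\}$, the isotropic $\mathcal P$-schemes are exactly the schemes $S_{K,\mathcal P}$ with $K$ $\mathcal P$-admissible. In particular, each is minimal semi-norm interpolation in an R.K.S.H.S.*
2. *The isotropic $\{0\}$-schemes are exactly the following:*
   - *(a) $S_{K,\{0\}}$, with $K$ $\{0\}$-admissible;*
   - *(b) $S_{K,\mathbb R1}$, with $K$ $\mathbb R1$-admissible, completed by $S_\emptyset=0$;*
   - *(c) interpolation by the translates of $1+\psi$, where $\psi$ is continuous and radial, $\psi(0)=0$, and $-\psi(x-y)$ is strictly $\mathbb R1$-conditionally positive.*

Family (c) contains Hardy's multiquadric $\sqrt{1+|x|^2}$. Its matrices are invertible by Micchelli's argument [12]: they are negative definite on a hyperplane and have positive diagonal. Together with Section 2.3, this shows that all the listed methods are isotropic schemes.

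For the converse, Remark 1 accounts for the passage to $\mathbb R1$ in (b). We continue with the kernel $K$ and the set $\Xi$ of (4.5). Fix an integer $k\ge1$ larger than all degrees occurring in $\mathcal P$.

### 5.1 Symmetry

The next proof is a variant of Gelfand's trick. A polynomial remainder has to be removed separately.

**Proposition 5.1** *$K$ is symmetric, $Q_X$ is invertible for every design, and $S=S_{K,\mathcal P}$.*

**Proof**
Translation invariance gives $\langle a*\lambda,\mu\rangle_K=\langle\lambda,\check a*\mu\rangle_K$ for $a\in\mathcal M$ and $\lambda,\mu\in\mathcal M_{\mathcal P}$. Using also the isometry $x\mapsto-x$, we get, for $a,b,\mu\in\mathcal M_{\mathcal P}$,

$$\langle a*b,\mu\rangle_K=\langle a,\check b*\mu\rangle_K=\langle\check\mu*a,\check b\rangle_K=\langle\check\mu,\check a*\check b\rangle_K=\langle\mu,a*b\rangle_K.$$

So the skew form $\Theta(\lambda,\mu)=\langle\lambda,\mu\rangle_K-\langle\mu,\lambda\rangle_K$ vanishes when $\lambda=a*b$.

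Take $a=(\delta_h-\delta_0)^{*k}$, $b=a*\delta_x$ and $\mu=\delta_y^\Xi$. Fréchet's theorem shows that $K(x,y)-K(y,x)$ belongs, in each variable, to the space $\Pi$ of polynomials of degree less than $2k$. Thus $\Theta$ descends to an isometry-invariant form on the annihilator of $\mathcal P$ in $\Pi^*$.

Every element of $\Pi^*$ has the form $f\mapsto(v(\partial)f)(0)$ with $v\in\mathbb R[\omega_1,\dots,\omega_d]$. The $v$ that annihilate $\mathcal P$ form an $O(d)$-invariant ideal $\mathfrak a$, to which we pull back $\Theta$. Differentiating translation invariance shows that multiplication by $\omega_i$ is skew-adjoint for $\Theta$. Hence multiplication by $s=|\omega|^2$ is self-adjoint.

Recall that $\mathbb R[\omega]=\bigoplus_lH_l\otimes\mathbb R[s]$, where $H_l$ is the space of harmonic forms of degree $l$. The $H_l$ are absolutely irreducible and pairwise inequivalent under $O(d)$. Therefore

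$$\mathfrak a=\bigoplus_lH_l\otimes g_l\,\mathbb R[s]$$

for some polynomials $g_l\in\mathbb R[s]$. By Schur's lemma the summands are $\Theta$-orthogonal, and for $v,v'\in H_l$,

$$\Theta(vg_ls^i,v'g_ls^j)=\Theta(vg_l,v'g_ls^{i+j})=c_{l,i+j}\int_{|\omega|=1}vv'.$$

So $\Theta$ is symmetric as well as skew, and it vanishes. By (4.5), $K$ is symmetric.

Now suppose $T\lambda=0$. By symmetry, $\lambda$ annihilates $F_K\mu$ for every $\mu\in\mathcal M_{\mathcal P}$. It therefore annihilates $V_Y$ for every generic design, and for every design by (2.1). Taking a design that contains its support gives $\lambda=0$.

Thus $T$ is injective. Proposition 4.1(3) and a dimension count give $V_X=\mathcal P+\mathcal F_{K,\mathcal P}(X)$ for all designs. Finally, let $\lambda\in\mathcal M_{\mathcal P}(X)$ and $p\in\mathcal P$. If $F_K\lambda+p$ vanishes on $X$, it vanishes everywhere, so $\lambda=0$ and $p=0$. Hence $Q_X$ is invertible. □

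### 5.2 Sign

What remains of positivity is an elementary count of signs. Put $D(X)=\det Q_X$. This determinant is nonzero exactly on designs.

**Lemma 5.1** *Let $Z$ be finite, and let $U\subset E\setminus Z$ be a nonempty connected open set such that $Zx$ is a design for all $x\in U$. Let $s_j\in\{-1,0,1\}$ be the sign of $D(Z\cup X)$ for $X\subset U$ with $|X|=j$. If $s_1s_3<0$, then $s_0s_2<0$.*

**Proof**
The signs are well defined by connectedness. For distinct $x,y,z\in U$, let $C$ be the block of $Q_{Zxyz}^{-1}$ indexed by $x,y,z$. By Jacobi's identity, its principal minors of orders $1,2,3$ have signs $s_2s_3$, $s_1s_3$, $s_0s_3$. In particular $C_{xy}^2>C_{xx}C_{yy}>0$.

The function $u_y^{Zyz}$, written in the form (1.1) on $Zxyz$, has $\lambda_x=0$. Hence $u_y^{Zyz}(x)=-C_{xy}/C_{xx}$. This never vanishes for $x\in U\setminus\{y,z\}$ and tends to $1$ as $x\to y$. So it is positive.

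After a positive diagonal scaling, $s_2s_3C$ therefore has diagonal entries $1$ and off-diagonal entries $-a,-b,-c$ with $a,b,c>1$. Its determinant $1-a^2-b^2-c^2-2abc$ is negative, and has sign $s_0s_2$. □

Let $\sigma_j$ be the sign of $D(\Xi\cup X)$ for $X\subset E\setminus\Xi$ with $|X|=j$. Applying the lemma to sets $Z\supset\Xi$ gives

$$\sigma_{j-1}\sigma_{j+1}>0\ \Longrightarrow\ \sigma_j\sigma_{j+2}>0\qquad(j\ge1).\tag{5.1}$$

If $n\ge1$, apply the lemma also to $Z=\Xi\setminus\{\xi\}$ and a small ball $U$ about $\xi\in\Xi$. Here $s_0=0$, so $\sigma_0\sigma_2=s_1s_3>0$.

**The case $\sigma_0\sigma_2>0$.** Since $K$ vanishes when either argument lies in $\Xi$, we have $D(\Xi\cup X)=D(\Xi)\det K_X$. By (5.1), $\det K_X$ has sign $(\sigma_0\sigma_1)^{|X|}$. Multiply $K$ by $\sigma_0\sigma_1$. By Sylvester's criterion, all $K_X$ with $X\subset E\setminus\Xi$ are then positive definite. So $K$ is strictly $\mathcal P$-conditionally positive.

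**The case $\sigma_0\sigma_2<0$.** Here $n=0$, and $K(x,y)=\phi(x-y)$ with $\phi$ radial. Normalize $\phi(0)=1$, so that $\sigma_0=\sigma_1=1$ and $\sigma_2=-1$. Then $\phi>1$ away from $0$, by continuity. An equilateral triangle has determinant $(1+2a)(1-a)^2$ with $a>1$, so $\sigma_3=1$. By (5.1), $\sigma_j=(-1)^{j-1}$ for $j\ge1$. Thus every nonempty $K_X$ has exactly one positive eigenvalue.

For a square of side $t$, two eigenvalues are $1\pm2\phi(t)+\phi(\sqrt2t)$, where $\phi$ is read as a function of the radius. Hence $\phi(\sqrt2t)<2\phi(t)$, and $\phi$ grows at most quadratically.

Suppose that $\lambda(1)=0$ and $\langle\lambda,\lambda\rangle_K>0$. For a form with one positive square, the vectors of positive square make up two opposite cones. Two of them lie in the same cone exactly when their product is positive. All $\delta_x$ lie in one cone. After a change of sign so does $\lambda$, and so does $\lambda-\varepsilon\delta_0$ for some $\varepsilon>0$. Therefore $\lambda*\phi>\varepsilon\phi$.

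Let $w(x)=e^{-\eta|x|}$ with $0<\eta\le1$. Since $\lambda(1)=0$, we have $|\check\lambda*w|\le C_\lambda\eta w$. Then

$$\varepsilon\int\phi w\le\int(\lambda*\phi)\,w=\int\phi\,(\check\lambda*w)\le C_\lambda\eta\int\phi w,$$

which is false for small $\eta$.

So the form is nonpositive on $\mathcal M_{\mathbb R1}$. If it vanishes at some $\lambda\in\mathcal M_{\mathbb R1}$, then $\lambda*\phi$ is constant by the Cauchy–Schwarz inequality. Since $T$ is injective, $\tau_h\lambda=\lambda$ for all $h$, and so $\lambda=0$. This is family (c), with $\psi=\phi-1$.

### 5.3 Explicit form

It remains to show that, in the first case, the form is (2.2) for an admissible kernel. This is the classical spectral argument of [6] and [11], which we give for our spaces $\mathcal P$.

Translations act strongly continuously on the Hilbert completion of $\mathcal M_{\mathcal P}$. Let $\pi_0$ be the orthogonal projector onto their fixed vectors. By Bochner's theorem and the mean ergodic theorem,

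$$\langle\tau_h\lambda,\lambda\rangle_K=\int e^{ih\cdot\omega}\,d\nu_\lambda(\omega),\qquad\nu_\lambda(\{0\})=\|\pi_0\lambda\|^2,$$

for a finite positive measure $\nu_\lambda$. Moreover $|\hat\mu|^2\nu_\lambda=\nu_{\lambda*\mu}=|\hat\lambda|^2\nu_\mu$.

The transforms of the measures $(\delta_h-\delta_0)^{*k}\in\mathcal M_{\mathcal P}$ have no common zero except $0$. So there is a unique measure $\nu$ on $\mathbb R^d\setminus\{0\}$ with $\nu_\lambda=|\hat\lambda|^2\nu$ there for all $\lambda$. By uniqueness, $\nu$ is $O(d)$-invariant. We have

$$\langle\lambda,\lambda\rangle_K=\int|\hat\lambda|^2d\nu+\|\pi_0\lambda\|^2,\tag{5.2}$$

so the second term is $O(d)$-invariant too.

Choose $\lambda\in\mathcal M_{\mathcal P}$ with a nonzero moment of order $m$. The mean of $|\hat\lambda|^2$ on the sphere of radius $\rho$ is positive by Lemma 2.2. It is asymptotic to a positive multiple of $\rho^{2m}$ at $0$, and tends to $\sum\lambda_x^2$ at infinity. Hence $\int\min(1,|\omega|^{2m})\,d\nu<\infty$.

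For a fixed vector $v$, the continuous function $e_v(x)=\langle v,\delta_x^\Xi\rangle$ satisfies $\lambda(e_v)=\langle v,\lambda\rangle$ on $\mathcal M_{\mathcal P}$. It follows that $\tau_he_v-e_v\in\mathcal P$. So $e_v$ is a polynomial of degree at most $k$ whose first derivatives lie in $\mathcal P$.

Since $v\mapsto e_v$ is injective, $\pi_0$ has finite rank. An orthonormal basis of its range gives $\|\pi_0\lambda\|^2=\sum_i\lambda(e_i)^2$. Finally $\nu\neq0$, because the form is positive definite on an infinite-dimensional space. This completes the proof of Theorem 5.1. □

## 6 Applications

### 6.1 Scale-invariant schemes

For $\alpha>0$, put

$$K_\alpha(x,y)=(-1)^{\lfloor\alpha/2\rfloor+1}\begin{cases}|x-y|^\alpha,&\alpha\notin2\mathbb N,\\|x-y|^\alpha\log|x-y|,&\alpha\in2\mathbb N.\end{cases}$$

These are the kernels of Duchon's splines [5]. If $\lambda$ annihilates the polynomials of degree at most $\alpha/2$, then [17, Chapter 8]

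$$\langle\lambda,\lambda\rangle_{K_\alpha}=c_{d,\alpha}\int|\hat\lambda(\omega)|^2|\omega|^{-d-\alpha}\,d\omega,\qquad c_{d,\alpha}>0.\tag{6.1}$$

**Theorem 6.1** *Let $d$ and $\mathcal P$ be as in Theorem 5.1, and let $m$ be as in Section 2.3.*

1. *If $\mathcal P\ne\{0\}$, the $\mathcal P$-schemes invariant under all similarities are exactly the schemes $S_{K_\alpha,\mathcal P}$ with $0<\alpha<2m$.*
2. *If $\mathcal P=\{0\}$, they are, on nonempty sets, exactly the schemes $S_{K_\alpha,\mathbb R1}$ with $0<\alpha<2$.*
3. *No $\mathcal P$-scheme is invariant under all affine bijections.*

**Proof**
The listed schemes are similarity-invariant by (6.1).

Conversely, take a similarity-invariant scheme. If $\mathcal P=\{0\}$, the continuous function $u_0^{\{0\}}$ is dilation-invariant, hence constant. Remark 1 then reduces the problem to $\mathcal P=\mathbb R1$. So assume $\mathcal P\ne\{0\}$, and let $G$ be the group of all affine bijections that leave the scheme invariant.

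By (4.5), a linear map $g\in G$ multiplies the positive form (5.2) by $\chi(g)^{-1}$. By uniqueness, the image of $\nu$ under $g^T$ is $\chi(g)^{-1}\nu$. Hence each term of (5.2) is multiplied by the same factor.

For the dilation $x\mapsto tx$, this factor is positive, continuous and multiplicative in $t>0$. It therefore equals $t^\alpha$ for some real $\alpha$. Thus $\nu(|\omega|>\rho)=c\rho^{-\alpha}$ with $c>0$. The integrability condition forces $0<\alpha<2m$, and $\nu$ is a multiple of $|\omega|^{-d-\alpha}d\omega$.

Under the same dilation, $\sum_i\lambda(e_i)^2$ is $O(t^{2m})$ as $t\to0$, because the moments of $\lambda$ of order less than $m$ vanish. It is also proportional to $t^\alpha$, so it is zero. With (6.1), this proves 1 and 2.

A linear map that is not a similarity does not send $|\omega|^{-d-\alpha}d\omega$ to a multiple of itself. This proves 3. □

For example, let $\mathcal P$ be the affine functions on the plane. The similarity-invariant schemes form a single family indexed by $0<\alpha<4$, in which $\alpha=2$ is the thin-plate spline.

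### 6.2 An isotropic scheme that is not radial

One purpose of [1] was to admit kernels of finite rank into the theory. Such kernels cannot be left out of Definition 2.2.

**Proposition 6.1** *Let $d\ge2$, let $\mathcal P$ be the affine functions, and let*

$$K(x,y)=|x-y|^2\log|x-y|+|x|^2|y|^2.$$

*Then $S_{K,\mathcal P}$ is isotropic, but it is not $S_{L,\mathcal P}$ for any kernel of the form $L(x,y)=\ell(x-y)$.*

**Proof**
On $\mathcal M_{\mathcal P}$, the form of $K$ is of type (2.2) with $e_1=|x|^2$. So the scheme is isotropic.

Suppose that $L$ gives the same scheme. For either kernel, the numbers $\lambda_x$ in (1.1) define nonzero coefficients that are compatible with translations. By Lemma 4.1, the two families differ by one constant factor. The spaces $\mathcal M_{\mathcal P}(Y)$ with $Y$ generic span $\mathcal M_{\mathcal P}$, so the two forms are proportional on $\mathcal M_{\mathcal P}$.

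Let $v,w$ be orthonormal, and put $a=\delta_v-\delta_{-v}$ and $b=\delta_w-\delta_{-w}$. The measures $a*a$, $b*b$ and $a*b$ lie in $\mathcal M_{\mathcal P}$. For any kernel depending only on $x-y$,

$$\langle a*a,b*b\rangle-\langle a*b,a*b\rangle=0.$$

For $K$, the left side is $(a*a)(e_1)\,(b*b)(e_1)-(a*b)(e_1)^2=64$. □

## 7 Discussion

For isotropic interpolation in dimension at least two, linearity, continuity and consistency produce the kernel, its symmetry and the side conditions. Apart from the multiquadric family, they produce conditional positivity too. The R.K.S.H.S framework of [1] therefore contains every such method that is defined on all $\mathcal P$-unisolvent sets and reproduces a nonzero $\mathcal P$.

The following examples show the role of the hypotheses.

- **Dimension.** On the line, Lagrange polynomial interpolation satisfies (S1)–(S3) and is affine-invariant.
- **Continuity.** The least interpolation of de Boor and Ron [2] is linear, consistent and similarity-invariant, and its interpolants are polynomials.
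- **Consistency.** Shepard's method [14] with inverse square weights satisfies (S1) and (S3) for $\mathcal P=\mathbb R1$ and is similarity-invariant. Its interpolants are smooth, unlike those of $K_\alpha$ with $\alpha<2$.
- **Reflections.** In the plane, take $\mathcal P=\mathbb R1$ and $K(x,y)=-|x-y|+\det(x,y)$ in (1.1). The symmetric part of the form is positive definite on $\mathcal M_{\mathcal P}$, so this defines a scheme. It is invariant under rotations and translations. It is not invariant under reflections, since $V_{\{0,v\}}$ is spanned by $1$ and $y\mapsto|y|-|y-v|+\det(v,y)$.

Our construction uses translations to normalize the coefficients and to prove that the kernel is continuous. We have not treated bounded domains, spheres, or schemes without symmetry.
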